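\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Ical}{\mathcal{I}}
\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\Peqb}{\mathcal{P}^{\mathrm{eqb}}}
\newcommand{\Indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\given}{\mid}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\cl}{cl}

\title{Which graphical models are typically faithful?}
\author{Claude}
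\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boeken, Forr\'e and Mooij proved that the faithful distributions are open and dense, in total variation, among the distributions that are Markov with respect to a DAG. They asked whether similar results hold for chain graphs and ancestral graphs. We extend their theorem to every mixed graph, with or without cycles. The only requirement is that sample spaces be infinite on the \emph{core} of the graph, which is empty for a DAG. When all sample spaces are infinite we prove more, also for DAGs: a typical continuous family of Markov distributions over a compact parameter space has no unfaithful member. Both results use faithful distributions close to a point mass, whose existence turns out to characterise typicality for arbitrary independence models on infinite spaces. With finite sample spaces, typicality can fail for both chain graphs and ancestral graphs. For an undirected graph it holds exactly when every minimal separator consisting of finite-valued variables is complete. For a chain graph with finite sample spaces it holds exactly when the graph is Markov equivalent to a DAG. Finally, for bounded and equicontinuous Lebesgue densities, faithfulness is open and dense in the weak topology for every mixed graph.
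\end{abstract}

\section{Introduction}
A graphical model uses the separations of a graph $G$ with vertices $V$ to describe the conditional independencies of a distribution $\PP(X_V)$. Constraint-based structure learning reads this description backwards, and so it needs the two to agree:
\begin{equation*}
A\perp_G B\given C \iff X_A\Indep_\PP X_B\given X_C\qquad\text{for all }A,B,C\subseteq V.
\end{equation*}
The distribution is \emph{Markov} if every separation gives an independence, and \emph{faithful} if the converse holds as well.

The usual defence of faithfulness is that Markov distributions violate it only exceptionally. For directed acyclic graphs (DAGs), \citet{spirtes} and \citet{meek} proved this in the sense of Lebesgue measure, for linear Gaussian and discrete parametrisations. Beyond DAGs, faithful Gaussian distributions are known for ancestral graphs \citep{rs} and for chain graphs under the AMP and LWF interpretations \citep{levitz,pena11}. The two results closest to ours are the following.

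\begin{theorem}[\citealp{pena09}]\label{thm:pena}
Fix an LWF chain graph $G$ and finite sample spaces with at least two points each. Strictly positive distributions that are faithful to $G$ exist, and they have full Lebesgue measure in the parameter space of the strictly positive distributions that factorise according to $G$.
\end{theorem}

\begin{theorem}[\citealp{bfm}, Theorem 5]\label{thm:bfm}
Fix a DAG $G$ and standard Borel sample spaces with at least two points each. In the total variation metric, the faithful distributions form an open and dense subset of the Markov distributions.
\end{theorem}

Theorem \ref{thm:bfm} assumes neither a parametric form nor positivity. In their concluding remarks, \citet{bfm} ask for typicality results for more general graphs, and name chain graphs and ancestral graphs. Their proof mixes the Markov kernels of two Bayesian networks vertex by vertex. For other graphs a Markov distribution need not split into kernels that can be varied freely, and it need not be close to a margin of a Bayesian network with the right latent projection (Example \ref{ex:bell}).

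We work with the mixed graphs of \citet{ls}. They include DAGs, undirected and bidirected graphs, ancestral graphs, acyclic directed mixed graphs, the LWF, AMP and multivariate regression chain graphs, and cyclic directed graphs under $d$-separation. The \emph{core} of such a graph is what remains after repeatedly deleting vertices all of whose edges are incoming arrows. Our main result is Theorem \ref{thm:main}:

\begin{quote}
\textbf{For every mixed graph whose sample spaces are infinite on its core, the faithful distributions are open and dense among all Markov distributions.}
\end{quote}

A DAG has an empty core, so this contains Theorem \ref{thm:bfm}. For real-valued or integer-valued variables it holds for all mixed graphs.

When all sample spaces are infinite, the conclusion can be strengthened too. An open dense set may still be impossible to stay inside: a Gaussian regression coefficient that changes sign must pass through zero. In the nonparametric model this obstruction disappears. For every compact parameter space, the continuous families that are faithful at \emph{every} parameter value are open and dense among all continuous families of Markov distributions (Corollary \ref{cor:families}). In this sense unfaithfulness has infinite codimension, which goes beyond Theorem \ref{thm:bfm} already for DAGs. The statement follows from a necessary and sufficient condition for typicality in arbitrary independence models (Theorem \ref{thm:criterion}).

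The condition on the core cannot be dropped. Example \ref{ex:ancestral} gives an ancestral graph with two binary and three real variables that has a non-empty open set of unfaithful distributions. For LWF chain graphs, Theorem \ref{thm:chain} traces the failure to the minimal separators. This settles typicality for undirected graphs with arbitrary sample spaces, and for chain graphs with finite sample spaces. The closest earlier work on this side is algebraic. \citet{gms} study Markov distributions of non-chordal graphs that are not limits of factorising distributions. \citet{krs} compute the components of the Markov variety for binary cycles and certain complete bipartite graphs, and for those graphs the obstruction that we use is visible in their decompositions.

Throughout, `typical' means open and dense. The complement of a typical set is nowhere dense, and hence meager. In our negative results for graphs the unfaithful distributions have non-empty interior.

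Section \ref{sec:technical} fixes the definitions. Section \ref{sec:mixed} proves the main theorem and its version for families. Section \ref{sec:chain} treats chain graphs with arbitrary sample spaces, and Section \ref{sec:density} treats regular densities and the weak topology. Section \ref{sec:discussion} discusses consequences and the cases that remain open.

\section{Technical prerequisites}\label{sec:technical}
Let $V$ be a non-empty finite set and $\Xcal_V=\prod_{v\in V}\Xcal_v$, where each $\Xcal_v$ is a standard Borel space with at least two points. We call the vertex $v$ \emph{finite} or \emph{infinite} according to the cardinality of $\Xcal_v$. Two standard Borel spaces of equal cardinality are Borel isomorphic, and a Borel injection between standard Borel spaces is an isomorphism onto a Borel set \citep[Section 15]{kechris}. Unless stated otherwise, sets of distributions carry the metric $d_{TV}(\PP,\QQ)=\sup_E|\PP(E)-\QQ(E)|$.

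The \emph{independence model} $\Ical(\PP)$ is the set of triples $(A,B,C)$ of subsets of $V$ with $X_A\Indep_\PP X_B\given X_C$. It does not change when a Borel injection is applied to each coordinate. We use the usual rules of symmetry, decomposition, weak union and contraction. For any set $\Jcal$ of triples, put
\begin{equation*}
M_\Jcal:=\{\PP:\Ical(\PP)\supseteq\Jcal\},\qquad F_\Jcal:=\{\PP:\Ical(\PP)=\Jcal\}.
\end{equation*}

A \emph{mixed graph} has no loops, may have multiple edges, and has edges of four types: lines ($-$), arrows ($\to$), arcs ($\leftrightarrow$) and dotted lines. We write $\pa(v)=\{u:u\to v\}$. A walk may repeat vertices and edges, and may consist of one vertex. Its \emph{sections} are its maximal subwalks made of (solid) lines; a section may be a single vertex. A section is a \emph{collider} if it is flanked by two edges of the walk, one with an arrowhead at the section, and the other either with an arrowhead at the section or dotted. In particular, the first and last sections are not colliders.

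\begin{definition}[\citealp{ls}]
A walk is \emph{connecting} given $C$ if each of its collider sections meets $C$ and none of its other sections does. We write $A\perp_G B\given C$ if no walk between $A$ and $B$ is connecting given $C$.
\end{definition}

This criterion reduces to the usual one on each class of graphs named in the introduction. Let $\Ical(G)$ be the set of separated triples. The Markov, faithful and unfaithful distributions are
\begin{equation*}
M_G:=M_{\Ical(G)},\qquad F_G:=F_{\Ical(G)},\qquad U_G:=M_G\setminus F_G.
\end{equation*}
As in \citet{bfm}, the sets $A,B,C$ may overlap. Since $A\perp_G B\given C$ holds exactly when $A\setminus C$ and $B\setminus C$ are disjoint and separated by $C$, the Markov property need only be checked on disjoint triples. Our counterexamples for graphs violate faithfulness on disjoint triples, so the results about graphs hold under either convention.

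\begin{definition}
A vertex $w$ is a \emph{sink} if every edge at $w$ is an arrow pointing to $w$. The \emph{core} of $G$ is the vertex set left after deleting sinks one at a time until none remains.
\end{definition}

The order of deletion is irrelevant. The core consists of the vertices with a directed path, possibly of length zero, to a directed cycle or to an endpoint of an edge that is not an arrow.

\citet[Section 6]{bfm} treat Bayesian networks with latent variables. The following well-known example shows that the margins of such networks need not be dense in $M_G$; see also \citet{evans}.

\begin{example}[\citealp{pr}]\label{ex:bell}
Let $G$ be $a\to u\leftrightarrow w\leftarrow b$. Let $X_a,X_b,X_u$ be independent fair bits and $X_w=X_u\oplus X_aX_b$, where $\oplus$ is addition modulo two. This distribution is Markov. The conditional probability of $X_u\oplus X_w=X_aX_b$ given $(X_a,X_b)$, averaged over the four values of this pair, is $1$. For a Bayesian network with latent projection $G$ it is at most $3/4$ \citep{chsh}.
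\end{example}

Openness will always come from the following result.

\begin{theorem}[\citealp{lauritzen}]\label{thm:closed}
For all $A,B,C\subseteq V$, the set $\{\PP:X_A\Indep_\PP X_B\given X_C\}$ is closed in total variation.
\end{theorem}

There are finitely many triples, so $F_\Jcal$ is open in $M_\Jcal$ for every $\Jcal$. Only density is at issue.

\section{Unconstrained mixed graph models}\label{sec:mixed}
We first consider single Markov distributions, and then continuous families of them.

\subsection{Typicality of faithfulness in the space of Markov distributions}

\begin{theorem}\label{thm:main}
Let $G$ be a mixed graph such that every vertex of its core is infinite. Then $F_G$ is non-empty, open and dense in $(M_G,d_{TV})$, and $U_G$ is nowhere dense.
\end{theorem}

The idea is to run an independent faithful vector $Y_V$ next to $X_V$, and to store the pair $(X_v,Y_v)$ in the single space $\Xcal_v$. If $Y_V$ is almost always zero, the distribution hardly moves. For independent $X_V\sim\PP$ and $Y_V\sim\QQ$, we write $\PP\boxtimes\QQ$ for the law of $((X_v,Y_v))_{v\in V}$. The lemmas used below are proved in Sections \ref{sec:perturb} and \ref{sec:seed}.

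\begin{proof}
Let $W$ be the core and $G_W$ the subgraph induced on it. By repeated use of Lemma \ref{lem:sink}, a distribution is Markov for $G$ if and only if it is the product of a distribution that is Markov for $G_W$ and, for each $v\notin W$, a kernel for $v$ given $\pa(v)$. The kernels are applied in the reverse order of deletion.

Fix $\PP\in M_G$ and $\varepsilon>0$. Lemma \ref{lem:seed} gives a faithful distribution $\QQ$ on a product of finite sets $\Ycal_v\ni0$, with $\QQ(Y_V=0)>1-\varepsilon$ and $\Ycal_v=\{0,1\}$ for $v\notin W$. For $v\notin W$, identify $\{0,1\}$ with two points of $\Xcal_v$ and put $y_v:=\mathbf 1\{x_v=1\}$. Give each $v\in W$ the enlarged space $\Xcal_v\times\Ycal_v$, and for $\lambda\in[0,1]$ define
\begin{equation*}
\PP_\lambda:=\big(\PP(X_W)\boxtimes\QQ(Y_W)\big)\otimes\bigotimes_{v\notin W}\Big((1-\lambda)\,\PP(X_v\given x_{\pa(v)})+\lambda\,\QQ(Y_v\given y_{\pa(v)})\Big).
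\end{equation*}
By Lemma \ref{lem:product} and the first paragraph, every $\PP_\lambda$ is Markov for $G$.

Under $\PP_1$ we have $Y_V\sim\QQ$, independently of $X_W$, and $X_v=Y_v$ for $v\notin W$. Lemma \ref{lem:product} gives $\Ical(\PP_1)\subseteq\Ical(\QQ)=\Ical(G)$. By Lemma \ref{lem:poly}, there is a $\lambda$ such that $\PP_\lambda$ is faithful and $d_{TV}(\PP_\lambda,\PP_0)\le\varepsilon$.

For $v\in W$, Lemma \ref{lem:hotel} gives a Borel bijection $e_v:\Xcal_v\times\Ycal_v\to\Xcal_v$ with $\PP(e_v(X_v,0)\ne X_v)\le\varepsilon$. Let $e$ apply $e_v$ at each $v\in W$ and the identity elsewhere. Under $\PP_0$ we have $X_V\sim\PP$, and $e$ returns $X_V$ with probability at least $1-(|W|+1)\varepsilon$. Hence the image of $\PP_\lambda$ under $e$ is an element of $F_G$ within distance $(|W|+2)\varepsilon$ of $\PP$.

So $F_G$ is dense. It is open by Theorem \ref{thm:closed}, and it is non-empty because $M_G$ contains the point masses.
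\end{proof}

The hypothesis is needed for ancestral graphs. It is not even enough that the endpoints of all arcs are infinite.

\begin{example}\label{ex:ancestral}
Let $G$ be the ancestral graph with edges
\begin{equation*}
a\to b,\qquad a\to u,\qquad b\to w,\qquad u\leftrightarrow v\leftrightarrow w.
\end{equation*}
Let $\Xcal_a=\Xcal_b=\{0,1\}$, and let the other three spaces be arbitrary, with two points labelled $0$ and $1$. Take a fair bit $Z$ and Bernoulli$(2^{-1/2})$ variables $E_1,E_2$, all independent. Let $\PP_0$ be the law of
\begin{equation*}
X_a=X_b=Z,\qquad X_u=E_1\oplus Z,\qquad X_v=E_1E_2\oplus Z,\qquad X_w=E_2\oplus Z.
\end{equation*}
To check the Markov property, consider a separation of disjoint non-empty sets by $C$. If $C$ misses $\{a,b\}$, then $C=\emptyset$ and the separation is between $v$ and a subset of $\{a,b\}$. The independence holds because $E_1E_2$ is a fair bit. If $C$ meets $\{a,b\}$, then $X_C$ determines $X_a$ and $X_b$. The only remaining requirement is $X_u\Indep X_w\given Z$, which holds. So $\PP_0\in M_G$.

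Now let $\PP\in M_G$, let $z\ne z'$ be the two bits, and suppose $\PP(X_a=z,X_b=z')>0$. We have the separations $u\perp_G w\given\{a,b\}$, $\{u,v\}\perp_G b\given a$ and $\{v,w\}\perp_G a\given b$. Since $X_v$ cannot equal both $z$ and $z'$, conditioning on $X_a=z,X_b=z'$ gives
\begin{multline*}
\PP(X_u=z\given X_a=z)\,\PP(X_w=z'\given X_b=z')\\
\le\PP(X_u=z,X_v\ne z\given X_a=z)+\PP(X_w=z',X_v\ne z'\given X_b=z').
\end{multline*}
At $\PP_0$ the left side is $(1-2^{-1/2})^2$, the right side is $0$, and both are continuous. Therefore every $\PP\in M_G$ near $\PP_0$ has $X_a=X_b$ almost surely. Such a $\PP$ satisfies $X_a\Indep X_u\given X_b$, although $a$ and $u$ are adjacent. Hence $U_G$ has non-empty interior in $M_G$.
\end{example}

\subsubsection{Perturbations that preserve conditional independence}\label{sec:perturb}
Direct products are a classical tool for constructing faithful distributions \citep{gp,sb}. We recall the property that makes them useful.

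\begin{lemma}\label{lem:product}
$\Ical(\PP\boxtimes\QQ)=\Ical(\PP)\cap\Ical(\QQ)$.
\end{lemma}
\begin{proof}
Given $(X_C,Y_C)=(x_C,y_C)$, the pair $(X_V,Y_V)$ has the product law $\PP(\cdot\given x_C)\times\QQ(\cdot\given y_C)$. Under a product law, $(X_A,Y_A)$ is independent of $(X_B,Y_B)$ if and only if $X_A$ is independent of $X_B$ and $Y_A$ is independent of $Y_B$.
\end{proof}

The next lemma makes room for the second coordinate.

\begin{lemma}\label{lem:hotel}
Let $\Xcal$ be an infinite standard Borel space, and let $\Ycal$ be a finite set or a copy of $\Xcal$, with a distinguished point $0$. Let $\mathcal K$ be a $d_{TV}$-compact set of distributions on $\Xcal$, and let $\varepsilon>0$. There is a Borel bijection $e:\Xcal\times\Ycal\to\Xcal$ with $\nu\{x:e(x,0)\ne x\}\le\varepsilon$ for all $\nu\in\mathcal K$.
\end{lemma}
\begin{proof}
We may assume that $\Xcal$ is $\ZZ$ or $\RR$. Using a finite $\varepsilon/2$-net of $\mathcal K$, choose a bounded interval $I$ of $\Xcal$ with $\nu(I)\ge1-\varepsilon$ for all $\nu\in\mathcal K$. Put $e(x,0)=x$ for $x\in I$. The sets $(\Xcal\times\Ycal)\setminus(I\times\{0\})$ and $\Xcal\setminus I$ have the same cardinality, so a Borel isomorphism between them completes $e$.
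\end{proof}

The third tool is a variant of Lemma 3 of \citet{bfm}, which builds on the polynomial arguments of \citet{spirtes} and \citet{meek}.

\begin{lemma}\label{lem:poly}
Let $\PP_\lambda=\sum_{k=0}^m\lambda^k\nu_k$ be a probability measure for each $\lambda\in[0,1]$, where the $\nu_k$ are finite signed measures. Then $\lambda\mapsto\PP_\lambda$ is continuous, and $\Ical(\PP_\lambda)\subseteq\Ical(\PP_1)$ for all but finitely many $\lambda$.
\end{lemma}
\begin{proof}
Continuity is clear. Let $(A,B,C)\notin\Ical(\PP_1)$, as witnessed by events $E\in\sigma(X_A)$ and $E'\in\sigma(X_B)$. Let $\mu$ be the $X_C$-marginal of $\sum_k|\nu_k|$. For an event $D$, the measure $\PP_\lambda(D\cap\{X_C\in\cdot\,\})$ has a $\mu$-density $f^D_\lambda$ that is pointwise a polynomial in $\lambda$ of degree at most $m$. Write $\Omega$ for the sure event. Then $E$ and $E'$ are conditionally independent under $\PP_\lambda$ if and only if
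\begin{equation*}
f_\lambda^{E\cap E'}f_\lambda^{\Omega}-f_\lambda^{E}f_\lambda^{E'}=0\qquad\mu\text{-a.e.}
\end{equation*}
If this held for $2m+1$ values of $\lambda$, the polynomial would vanish identically at $\mu$-almost every point, and so it would hold for $\lambda=1$. Thus each of the finitely many triples excludes at most $2m$ values.
\end{proof}

\subsubsection{Faithful distributions near a point mass}\label{sec:seed}
We first show that a sink behaves as it does in a Bayesian network.

\begin{lemma}\label{lem:sink}
Let $w$ be a sink of $G$, and let $G'$ be the subgraph induced on $V'=V\setminus\{w\}$. A distribution is Markov for $G$ if and only if its $V'$-marginal is Markov for $G'$ and $X_w\Indep X_{V'}\given X_{\pa(w)}$.
\end{lemma}
\begin{proof}
Put $D=\pa(w)$. Every inner visit of a walk to $w$ is a collider section by itself, so $G$ and $G'$ have the same separations among subsets of $V'$. A section flanked by the tail of an arrow is never a collider, so $w\perp_G V'\given D$. This proves necessity.

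Conversely, let $A\perp_G B\given C$ for disjoint sets whose union contains $w$. Let primes denote removal of $w$. Clearly $A'\perp_{G'}B'\given C'$. We claim that, after exchanging $A$ and $B$ if necessary,
\begin{equation*}
w\notin B\qquad\text{and}\qquad A'\cup D\perp_{G'}B\given C'.
\end{equation*}
If $w\in A$, a connecting walk in $G'$ from $B$ to $D$ would extend to a connecting walk from $B$ to $w$. If $w\in C$, and both $A$ and $B$ had connecting walks to $D$ in $G'$ given $C'$, we could join these by $p\to w\leftarrow p'$ into a connecting walk given $C$. This proves the claim.

Hence $X_B\Indep X_{A'\cup D}\given X_{C'}$. The assumption on $X_w$ gives $X_B\Indep X_w\given X_{A'\cup D\cup C'}$. Contraction, weak union and decomposition yield $X_A\Indep X_B\given X_C$.
\end{proof}

Building one distribution for each connecting walk is the standard route to completeness of a separation criterion; compare \citet{sb}. Here we also need almost all mass on one point, and binary variables outside the core.

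\begin{lemma}\label{lem:seed}
Let $G$ be a mixed graph and $\varepsilon\in(0,1)$. There are finite sets $\Ycal_v\ni0$, equal to $\{0,1\}$ outside the core, and a Markov distribution $\QQ$ on $\Ycal_V$ with $\QQ(Y_V=0)>1-\varepsilon$, such that
\begin{equation}\label{eq:star}
a\not\perp_G b\given C\implies Y_a\text{ and }Y_b\text{ are dependent under }\QQ(\,\cdot\given Y_C=0)
\end{equation}
for all $a,b\in V$ and $C\subseteq V$. In particular, $\QQ$ is faithful.
\end{lemma}
\begin{proof}
We first construct $\QQ$ when $G$ equals its core, and then restore the sinks one at a time. For an empty core we start from the trivial distribution.

\emph{Step 1: a Markov distribution for each walk.} Let $\pi=(v_0,\dots,v_n)$ be a walk. View its collider sections $\sigma_1,\dots,\sigma_k$ as intervals of positions in $\{0,\dots,n\}$. The other positions form intervals $T_0,\dots,T_k$, occurring in the order $T_0,\sigma_1,T_1,\dots,\sigma_k,T_k$. Some $T_j$ may be empty, but $0\in T_0$ and $n\in T_k$. Take independent Bernoulli$(\delta)$ bits $Z_0,\dots,Z_k$ with $0<\delta<1$, and define
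\begin{equation*}
\xi_i:=\begin{cases}Z_j&\text{if }i\in T_j,\\ Z_{j-1}\oplus Z_j&\text{if }i\in\sigma_j,\end{cases}
\qquad\qquad Y^\pi_v:=(\xi_i:v_i=v).
\end{equation*}

We show that $Y^\pi$ is Markov for $G$. Fix any $C\subseteq V$, and say that a set of positions is \emph{hit} if one of them is occupied by a vertex of $C$. Divide $\{0,\dots,k\}$ into intervals, called \emph{runs}, by putting $j-1$ and $j$ in the same run exactly when $\sigma_j$ is hit. Each coordinate of $Y^\pi_C$ involves the bits of only one run. Hence the bit vectors of the runs remain independent given $Y^\pi_C$.

Call a run $\{j,\dots,j'\}$ \emph{free} if none of $T_j,\dots,T_{j'}$ is hit. The bits of any other run are determined by $Y^\pi_C$. The \emph{exposed} positions of a free run are those in $T_j,\dots,T_{j'}$ and in the bordering sections $\sigma_j,\sigma_{j'+1}$, where these exist. None of these sets is hit. Each $\xi_i$ is a function of $Y^\pi_C$ and of the bits of the free runs for which $i$ is exposed.

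The subwalk between two exposed positions of one free run is connecting given $C$. Indeed, its end sections lie in sections of $\pi$ that are not hit. Its inner sections are sections of $\pi$ with the same flanking edges. The colliders among them belong to $\sigma_{j+1},\dots,\sigma_{j'}$ and are hit, and the others lie in $T_j,\dots,T_{j'}$ and are not.

So if $A\perp_G B\given C$, no free run has both an exposed position occupied by $A$ and one occupied by $B$. Given $Y^\pi_C$, the vectors $Y^\pi_A$ and $Y^\pi_B$ are then functions of disjoint sets of runs, and hence independent.

\emph{Step 2: combining the walks.} Suppose $\pi$ connects $a$ and $b$ given $C$. Then every $\sigma_j$ is hit and no $T_j$ is, so $Y^\pi_C=0$ is the event $Z_0=\dots=Z_k$. Given this event, the coordinate $Z_0$ of $Y^\pi_a$ and the coordinate $Z_k$ of $Y^\pi_b$ are equal and non-constant, and therefore dependent.

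Choose one such walk for each triple with $a\not\perp_G b\given C$. Take the vectors $Y^\pi$ independent, and let $Y_v$ collect all the $Y^\pi_v$. Its law is Markov by Lemma \ref{lem:product}. The $Y^\pi$ stay independent given $Y_C=0$, so \eqref{eq:star} holds. For small $\delta$ we have $\QQ(Y_V=0)>1-\varepsilon$.

\emph{Step 3: adding a sink.} Let $w$ be a sink of $G$, let $D=\pa(w)$, and let $\QQ'$ have the required properties for the graph $G'$ without $w$. For $\theta\in(0,1)^{\Ycal_D}$, extend $\QQ'$ to $\QQ_\theta$ by a bit $Y_w$ that is $0$ with conditional probability $\theta(Y_D)$. By Lemma \ref{lem:sink}, $\QQ_\theta$ is Markov.

For a fixed triple $a\not\perp_G b\given C$, the dependence in \eqref{eq:star} says that the table $\QQ_\theta(Y_a=\cdot\,,Y_b=\cdot\,,Y_C=0)$ has a non-zero $2\times2$ minor. These minors are polynomials in $\theta$. It therefore suffices to find one suitable $\theta$ for each triple. A dense set of $\theta$ then works for all triples at once, and we pick one close enough to the constant $1$ to keep the mass at $0$ above $1-\varepsilon$.

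Put $C'=C\setminus\{w\}$, and let $\EE$ denote expectation under $\QQ'(\,\cdot\given Y_{C'}=0)$. Up to symmetry there are four cases.
\begin{itemize}
\item If $a=b=w$, any $\theta$ works.
\item If $a=w\ne b$, then $w\notin C$, and $b$ is connected in $G'$ to a vertex of $D$ given $C$. By \eqref{eq:star} for $\QQ'$, we can choose $\theta$ such that $\EE[\theta(Y_D)\given Y_b]$ is not constant.
\item If $a,b\ne w$ and $a\not\perp_{G'}b\given C'$, a constant $\theta$ works.
\item If $a,b\ne w$ and $a\perp_{G'}b\given C'$, a connecting walk in $G$ must visit $w$, so $w\in C$. Its pieces before the first and after the last visit connect $a$ and $b$ to $D$ in $G'$ given $C'$. By \eqref{eq:star} for $\QQ'$, there are centred functions $f(Y_a)$ and $g(Y_b)$ whose conditional expectations given $Y_D$ are not identically zero. Choose $\theta$ outside two hyperplanes, so that $\EE[f\theta]\,\EE[g\theta]\ne0$. The covariance of $f$ and $g$ under $\QQ_\theta(\,\cdot\given Y_C=0)$ is a positive multiple of
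\begin{equation*}
\EE[fg\theta]\,\EE[\theta]-\EE[f\theta]\,\EE[g\theta].
\end{equation*}
The Markov property of $\QQ'$ gives $\EE[fg]=0$. Adding a small constant to $\theta$ therefore changes $\EE[\theta]$ and none of the other three expectations. If the expression is zero, then $\EE[fg\theta]\ne0$, and such a shift makes it non-zero.\qedhere
\end{itemize}
\end{proof}

\subsection{Typicality of faithfulness in the space of continuous families}
For a non-empty compact metric space $\Theta$, let $C(\Theta,M_\Jcal)$ be the space of continuous families $(\PP_\theta)_{\theta\in\Theta}$ in $M_\Jcal$, with the metric $\sup_\theta d_{TV}(\PP_\theta,\PP'_\theta)$. On infinite sample spaces, typicality for single distributions and for families are both decided near the point masses.

\begin{theorem}\label{thm:criterion}
Let every vertex be infinite, and let $\Jcal$ be any set of triples. The following are equivalent.
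\begin{enumerate}[label=(\roman*)]
\item $F_\Jcal$ is open and dense in $M_\Jcal$.
\item For every $\varepsilon>0$, some $\QQ\in F_\Jcal$ has an atom of mass greater than $1-\varepsilon$.
\item For every non-empty compact metric space $\Theta$, the families with $\PP_\theta\in F_\Jcal$ for all $\theta$ are open and dense in $C(\Theta,M_\Jcal)$.
\end{enumerate}
\end{theorem}
\begin{proof}
A one-point $\Theta$ shows that (iii) implies (i). A point mass satisfies every conditional independence, so it lies in $M_\Jcal$, and (i) implies (ii).

Assume (ii). A family in $F_\Jcal$ has compact image in an open set, which gives the openness in (iii). For density, fix a family $(\PP_\theta)$ and $\varepsilon>0$, and take $\QQ$ as in (ii), with its atom at $y$. For each $v$, apply Lemma \ref{lem:hotel} to the $X_v$-marginals of the family, with $\Ycal=\Xcal_v$ and distinguished point $y_v$. Let $T(\PP)$ be the image of $\PP\boxtimes\QQ$ under the resulting bijections. The map $T$ is an isometry, and it sends $M_\Jcal$ into $F_\Jcal$ by Lemma \ref{lem:product}. Moreover, $d_{TV}(T(\PP_\theta),\PP_\theta)\le(|V|+1)\varepsilon$ for every $\theta$.
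\end{proof}

In the language of infinite-dimensional topology, (iii) says that $M_\Jcal\setminus F_\Jcal$ is a $Z$-set. Lemma \ref{lem:seed} verifies (ii) for every graph.

\begin{corollary}\label{cor:families}
Let $G$ be a mixed graph whose vertices are all infinite, and let $\Theta$ be a non-empty compact metric space. The families that are faithful at every $\theta$ are open and dense in $C(\Theta,M_G)$.
\end{corollary}

\begin{example}
The corollary fails for the graph $a\to b$ with sample spaces $\{-1,1\}$. Consider the mass functions $(1+\theta x_ax_b)/4$ for $|\theta|\le1/2$. In every nearby continuous family the covariance changes sign, and uncorrelated binary variables are independent.
\end{example}

\begin{example}
Condition (ii) is stronger than $F_\Jcal\ne\emptyset$. Let $\Jcal$ be the independence model of $(Z_1,Z_2,Z_1\oplus Z_2)$ for independent fair bits. Under any $\PP\in M_\Jcal$ the three variables are pairwise independent, and each is a function of the other two. If $x$ is an atom of mass $p^2$, it follows that $\PP(X_i=x_i)=p$ for each $i$. The events $\{X_1\ne x_1,X_2=x_2\}$ and $\{X_1\ne x_1,X_3=x_3\}$ are almost surely disjoint, so $2p(1-p)\le1-p$. Thus $\PP$ is a point mass or has no atom heavier than $1/4$. Hence $F_\Jcal$ is non-empty but not dense.
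\end{example}

\section{Chain graphs with arbitrary sample spaces}\label{sec:chain}
We now allow finite vertices in the core. In this section a \emph{chain graph} is an LWF chain graph. This is a simple graph of lines and arrows whose line-connected components can be ordered as $\tau_1,\dots,\tau_m$ so that every arrow points to a later component.

For a component $\tau$, let $\pa(\tau)$ be the set of parents of its vertices and $\cl(\tau)=\tau\cup\pa(\tau)$. Let $H_\tau$ be the undirected graph on $\cl(\tau)$ in which two vertices are adjacent if they are adjacent in $G$ or both lie in $\pa(\tau)$. For $K\subseteq\tau$, let $\bd(K)$ be the set of its neighbours in $H_\tau$ outside $K$.

A vertex set is \emph{complete} if its vertices are pairwise adjacent. A \emph{minimal separator} of an undirected graph $H$ is a set $S$ that is minimal among the sets separating some fixed pair of vertices outside $S$. In that case the two components of $H-S$ containing this pair both have all of $S$ as their set of neighbours.

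\subsection{Typicality of faithfulness and minimal separators}

\begin{theorem}\label{thm:chain}
Let $G$ be a chain graph with arbitrary sample spaces.
\begin{enumerate}[label=(\roman*)]
\item If for each component $\tau$ every non-complete minimal separator of $H_\tau$ contains an infinite vertex of $\tau$, then $F_G$ is open and dense in $M_G$.
\item If some $H_\tau$ has a non-complete minimal separator consisting of finite vertices, then $U_G$ has non-empty interior in $M_G$.
\end{enumerate}
\end{theorem}

For a DAG each $H_\tau$ is complete, so part (i) also contains Theorem \ref{thm:bfm}. For an undirected graph the $H_\tau$ are the connected components, and the two hypotheses are complementary.

\begin{corollary}\label{cor:ug}
For an undirected graph $G$ with arbitrary sample spaces, $F_G$ is open and dense in $M_G$ if and only if every minimal separator consisting of finite vertices is complete.
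\end{corollary}

For instance, on a four-cycle with two binary and two real variables, faithfulness is typical if the binary variables are adjacent, and it is not typical if they are opposite.

An undirected graph is chordal if and only if all its minimal separators are complete \citep{dirac}. A chain graph is Markov equivalent to a DAG if and only if every $H_\tau$ is chordal \citep{amp}. This gives a second classification.

\begin{corollary}\label{cor:finite}
For a chain graph $G$ with any finite sample spaces, $F_G$ is open and dense in $M_G$ if and only if $G$ is Markov equivalent to a DAG.
\end{corollary}

The proof of Theorem \ref{thm:chain} uses two classical facts. A union $W$ of components is \emph{anterior} if it contains the parents of its vertices, and its \emph{moral graph} is $\bigcup_{\tau\subseteq W}H_\tau$. A \emph{complex} is an induced subgraph $a\to b_1-\dots-b_k\leftarrow c$ with $k\ge1$.
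\begin{enumerate}[label=(C\arabic*)]
\item For disjoint sets, $A\perp_G B\given C$ if and only if $C$ separates $A$ from $B$ in the moral graph of the smallest anterior set containing $A\cup B\cup C$ \citep{studeny,sb}.
\item Chain graphs with the same adjacencies and the same complexes have the same separations \citep{frydenberg,amp}.
\end{enumerate}
We also need the block-recursive form of the Markov property. It is standard, and we include a proof to make clear that positivity is not required.

\begin{lemma}\label{lem:block}
Put $V_j=\tau_1\cup\dots\cup\tau_j$. A distribution is Markov for $G$ if and only if, for every $j$ and with $\tau=\tau_j$,
\begin{enumerate}[label=(\alph*)]
\item $X_\tau\Indep X_{V_{j-1}}\given X_{\pa(\tau)}$, and
\item $X_K\Indep X_{\cl(\tau)\setminus K}\given X_{\bd(K)}$ for all $K\subseteq\tau$.
\end{enumerate}
Condition (b) is equivalent to $X_{\cl(\tau)}$ being Markov for $H_\tau$.
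\end{lemma}
\begin{proof}
For an undirected graph, it suffices to check the Markov property on partitions $(A,B,C)$ of the vertices with no edge between $A$ and $B$. In $H_\tau$, the complete set $\pa(\tau)$ then misses one side, say $A$. So $A\subseteq\tau$ and $\bd(A)\subseteq C$, and the last assertion follows by weak union. The necessity of (a) and (b) follows from (C1), since the neighbours of $K$ in the moral graph of $V_j$ are $\bd(K)$.

For sufficiency, we show by induction that $X_W$ is Markov for the moral graph of each anterior set $W$. Let $\tau$ be the last component in $W$. Let $(A,B,C)$ partition $W$ as above, with $A\cap\pa(\tau)=\emptyset$, and let primes denote removal of $\tau$. Induction gives $X_{A'}\Indep X_{B'}\given X_{C'}$, and (a) gives $X_{A'}\Indep X_\tau\given X_{B'\cup C'}$. Hence $X_{A'}\Indep X_B\given X_C$. For $K=A\cap\tau$ we have $\bd(K)\subseteq C$, and (a) and (b) give $X_K\Indep X_{W\setminus K}\given X_{\bd(K)}$. Hence $X_K\Indep X_B\given X_{A'\cup C}$, and contraction gives $X_A\Indep X_B\given X_C$.
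\end{proof}

\subsubsection{Mixtures that the separators reveal}
A mixture of two Markov distributions is Markov if every separator reveals which of the two was drawn. An infinite vertex can do this by taking unused values. We first remove the complete separators that have no such vertex.

\begin{lemma}\label{lem:split}
Under the hypothesis of Theorem \ref{thm:chain}(i), there is a chain graph with the same separations as $G$ in which every minimal separator of every $H_\tau$ contains an infinite vertex of $\tau$.
\end{lemma}
\begin{proof}
Suppose that a minimal separator $S$ of $H=H_\tau$ contains no infinite vertex of $\tau$. By hypothesis $S$ is complete. Of two components of $H-S$ with neighbour set $S$, one misses the complete set $\pa(\tau)$. Call it $K$. Then $K\subseteq\tau$ and $\bd(K)=S$. Also $K\ne\tau$, since otherwise $K\cup S=\cl(\tau)$. The set $\tau\setminus K$ is line-connected, because $\tau$ is and $S$ is complete. Turn each line between $S$ and $K$ into an arrow pointing into $K$. This gives a chain graph $G'$ in which $\tau$ is replaced by the components $\tau\setminus K$ and $K$, in this order.

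We check that the complexes are unchanged. Only those with an inner vertex in $K$ could be affected. For such a complex $a\to b_1-\dots-b_k\leftarrow c$ of $G$, consider a maximal subpath inside $K$. Its two neighbours on the complex lie in $S$, so they are adjacent in $H$, but they are not adjacent in $G$. Thus both lie in $\pa(\tau)$ and are $a$ and $c$. All $b_i$ therefore lie in $K$, and the complex survives. For such a complex of $G'$, the vertices $a,c$ lie in $S$ and are non-adjacent in $G$. So both lie in $\pa(\tau)$, and it is a complex of $G$. By (C2), $G$ and $G'$ have the same separations.

Next, $G'$ satisfies the hypothesis of (i). Its graphs $H'_K$ and $H'_{\tau\setminus K}$ are induced subgraphs of $H$, and its other graphs $H'_\sigma$ are those of $G$. A path in $H$ with both ends in one of these two subgraphs can be shortened to a path within that subgraph by skipping vertices. For $H'_K$, whose vertex set is $K\cup S$, this holds because $S$ is complete. For $H'_{\tau\setminus K}$, first skip the excursions into $K$, and then skip the parents that have no child in $\tau\setminus K$, using that $\pa(\tau)$ is complete. A minimal separator of either subgraph is therefore a minimal separator of $H$. If it is not complete, it contains an infinite vertex of $\tau$. This vertex is not in $S$, so it lies in the corresponding new component.

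Each such step increases the number of components, so the process ends.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chain}(i)]
Replace $G$ by the graph of Lemma \ref{lem:split}. Then every non-empty subset $K$ of a component $\tau$ satisfies
\begin{equation}\label{eq:reveal}
K\cup\bd(K)=\cl(\tau)\quad\text{or}\quad\bd(K)\text{ contains an infinite vertex of }\tau,
\end{equation}
because $\bd(K)$ contains a minimal separator when the first alternative fails.

Let $\PP\in M_G$. At each infinite vertex, apply the injection $x\mapsto e(x,0)$ from Lemma \ref{lem:hotel} with $\Ycal=\{0,1\}$. This moves $\PP$ arbitrarily little within $M_G$. We may therefore assume that each infinite $\Xcal_v$ has two points, labelled $0$ and $1$, with $\PP(X_v\in\{0,1\})=0$. In each finite $\Xcal_v$, label any two points $0$ and $1$.

By Theorem \ref{thm:pena} there is a strictly positive faithful $\QQ$ on $\{0,1\}^V$; positivity takes care of overlapping triples. With $y_v=\mathbf 1\{x_v=1\}$, let $k^1_j$ be the kernel $\QQ(X_{\tau_j}\given y_{\pa(\tau_j)})$. We define distributions on $\Xcal_{V_j}$ recursively by
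\begin{equation*}
\PP^j_\lambda:=\PP^{j-1}_\lambda\otimes\big((1-\lambda)k^0_j+\lambda k^1_j\big),
\end{equation*}
where $k^0_j$ is a version of $\PP(X_{\tau_j}\given X_{\pa(\tau_j)})$ chosen as follows. By the Lebesgue decomposition, there is a $\PP$-null set $N_j\subseteq\Xcal_{\pa(\tau_j)}$ outside which $\PP^{j-1}_{1/2}(X_{\pa(\tau_j)})$ is absolutely continuous with respect to $\PP(X_{\pa(\tau_j)})$. We take a version that equals $k^1_j$ on $N_j$. Since $\PP^{j-1}_\lambda\le2^{j-1}\PP^{j-1}_{1/2}$, the absolute continuity outside $N_j$ holds for every $\lambda$.

The family $\PP_\lambda:=\PP^m_\lambda$ is polynomial in $\lambda$, with $\PP_0=\PP$ and $\PP_1=\QQ$. By Lemma \ref{lem:poly}, it remains to show that $\PP_\lambda\in M_G$. Condition (a) of Lemma \ref{lem:block} holds by construction. For (b), let $\tau=\tau_j$ and $\nu=\PP_\lambda(X_{\pa(\tau)})$. The law of $X_{\cl(\tau)}$ is
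\begin{equation*}
\nu'\otimes k^0_j+(\nu-\nu')\otimes k^1_j,\qquad\text{where }\nu':=(1-\lambda)\,\nu|_{N_j^c}.
\end{equation*}
The first term has a density with respect to $\PP(X_{\cl(\tau)})$ that depends only on $x_{\pa(\tau)}$. Under it, the conditional law of $X_K$ given $X_{\cl(\tau)\setminus K}$ is therefore $\PP(X_K\given x_{\bd(K)})$. Under the second term it is $\QQ(X_K\given y_{\bd(K)})$.

In the first case of \eqref{eq:reveal}, condition (b) is trivial. In the second, take an infinite $v\in\bd(K)\cap\tau$. The first term is carried by $\{x_v\notin\{0,1\}\}$ and the second by its complement. So under their sum the conditional law of $X_K$ again depends only on $x_{\bd(K)}$, which is (b).
\end{proof}

\subsubsection{Open sets of unfaithful distributions}
We build the counterexample on a suitable chordless cycle $\Gamma$ of $H=H_\tau$. Let $S_\Gamma$ be the set of finite vertices of $H$ that are not on $\Gamma$. Deleting two non-adjacent vertices $s,t$ from $\Gamma$ leaves two paths, which we call its \emph{sides}. Call $(\Gamma,s,t)$ \emph{good} if $s,t$ are non-adjacent finite vertices of $\Gamma$ and $S_\Gamma\cup\{s,t\}$ separates the two sides in $H$.

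\begin{lemma}\label{lem:cycle}
Suppose $H$ has a non-complete minimal separator consisting of finite vertices. Then it has a chordless cycle $\Gamma$ that contains two non-adjacent finite vertices, such that $(\Gamma,s,t)$ is good for every such pair $s,t$.
\end{lemma}
\begin{proof}
Take non-adjacent $s,t$ in the separator. Join them by a shortest path through each of two components that have the whole separator as neighbour set. This gives a good triple. Among all good triples, choose $(\Gamma,s,t)$ with the fewest finite vertices on $\Gamma$.

Suppose $(\Gamma,s',t')$ is not good for another non-adjacent finite pair. Then some path $\pi$ joins vertices $u,w$ on different sides of $s',t'$, and its inner vertices are infinite and off $\Gamma$. It has inner vertices because $\Gamma$ is chordless.

Let $D_1,D_2$ be the components of $H-(S_\Gamma\cup\{s,t\})$ that contain the sides $\Gamma_1,\Gamma_2$ of $s,t$. The interior of $\pi$ is connected in this graph, so it misses one of them, say $D_2$. Then $u$ and $w$ lie on the path $s,\Gamma_1,t$. The part of this path strictly between them contains $s'$ or $t'$. Replace that part by the interior of $\pi$, and shorten the result to an induced path from $s$ to $t$. Its interior avoids $D_2$ and $S_\Gamma$, so together with $\Gamma_2$ it forms a chordless cycle $\Gamma'$. We have $S_{\Gamma'}\supsetneq S_\Gamma$. Hence $(\Gamma',s,t)$ is good and has fewer finite vertices, a contradiction.
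\end{proof}

The next lemma deals with unequal sample spaces and with parents on the cycle.

\begin{lemma}\label{lem:parts}
Let $\Gamma$ be a cycle with two non-adjacent finite vertices, and fix one of its edges. There are non-adjacent finite vertices $s,t$ and a partition of $\Gamma$ into paths $B_s\ni s$, $B_t\ni t$ and $B$ with the following properties. The path $B$ is a side of $s,t$. We have $|\Xcal_v|\ge|\Xcal_s|$ on $B_s$ and $|\Xcal_v|\ge|\Xcal_t|$ on $B_t$. The fixed edge joins two different parts.
\end{lemma}
\begin{proof}
Write $\Gamma$ as $c_0,\dots,c_n$, with fixed edge $c_nc_0$; here $n\ge3$. Let $c_i$ and $c_j$ be the first and last finite vertices. We specify $s,t,B_s,B_t$, and $B$ is the rest.

If $(i,j)\ne(0,n)$, take $s=c_i$, $t=c_j$, $B_s=\{c_0,\dots,c_i\}$ and $B_t=\{c_j,\dots,c_n\}$. Otherwise let $k\ge2$ be least with $c_k$ finite, and take $B_t=\{t\}$ with the following choices.
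\begin{itemize}
\item If $|\Xcal_{c_1}|\le|\Xcal_{c_0}|$, take $s=c_1$, $t=c_n$ and $B_s=\{c_0,c_1\}$.
\item If $|\Xcal_{c_1}|>|\Xcal_{c_0}|$ and $k<n$, take $s=c_0$, $t=c_k$ and $B_s=\{c_0,\dots,c_{k-1}\}$.
\item If $|\Xcal_{c_1}|>|\Xcal_{c_0}|$ and $k=n$, then $c_1$ is finite, since there is a non-adjacent finite pair. Take $s=c_1$, $t=c_n$ and $B_s=\{c_1,\dots,c_{n-1}\}$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chain}(ii)]
Take $\Gamma$ from Lemma \ref{lem:cycle}. As $\pa(\tau)$ is complete, $\Gamma$ contains at most two of its vertices, and if there are two they are consecutive. Apply Lemma \ref{lem:parts} to the edge between them, or to any edge if there are fewer than two.

\emph{Step 1: a Markov distribution.} Choose injective real vectors $(\alpha_i)_{i\in\Xcal_s}$ and $(\beta_j)_{j\in\Xcal_t}$, each with sum zero. Let $(\xi,\eta,\zeta)$ take the value $(i,j,z)\in\Xcal_s\times\Xcal_t\times\{-1,1\}$ with probability proportional to
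\begin{equation*}
p^z_{ij}=1+\delta z\alpha_i\beta_j.
\end{equation*}
The three variables are pairwise independent. For $i\ne i'$ and $j\ne j'$, the odds ratios satisfy
\begin{equation*}
\log\frac{p^z_{ij}\,p^z_{i'j'}}{p^z_{ij'}\,p^z_{i'j}}=\delta z(\alpha_i-\alpha_{i'})(\beta_j-\beta_{j'})+O(\delta^2).
\end{equation*}
Fix $\delta>0$ so small that all $p^z_{ij}$ are positive and every odds ratio differs between $z=1$ and $z=-1$.

Define $\PP_0$ as follows. Set $X_s=\xi$ and $X_t=\eta$. Let each variable in $B_s$, $B_t$ and $B$ be an injective function of $\xi$, $\eta$ and $\zeta$, respectively. Let all other finite variables be uniform and independent of everything else, and let all other infinite variables be constant.

The vector $X_\Gamma$ is Markov for the cycle. Indeed, given $C\subseteq\Gamma$, the parts that meet $C$ are determined by $X_C$. The union of the other parts is connected and avoids $C$. So of two sets separated by $C$, at least one is determined by $X_C$. It follows that $X_{\cl(\tau)}$ is Markov for $H$.

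Two parents on $\Gamma$ lie in different parts, so all variables outside $\tau$ are mutually independent. The variables outside $\cl(\tau)$ are moreover independent of $X_{\cl(\tau)}$. This gives the remaining conditions of Lemma \ref{lem:block}, and $\PP_0\in M_G$.

\emph{Step 2: its neighbours are unfaithful.} Write $S=S_\Gamma$. Let $R$ be the component of $H-(S\cup\{s,t\})$ containing $B$, and let $L$ be the rest of that graph. As $(\Gamma,s,t)$ is good, $R$ consists of $B$ and infinite vertices off $\Gamma$. Under $\PP_0$ we therefore have $X_R=x^\zeta$ for two distinct points $x^{1},x^{-1}$.

Let $\PP\in M_G$, and for a value $c$ of $X_S$ put
\begin{equation*}
r^z_{ij}:=\PP(X_s=i,\,X_t=j,\,X_R=x^z,\,X_S=c).
\end{equation*}
There are finitely many such numbers. If $\PP$ is close enough to $\PP_0$, then for every $c$ they are positive, and every odds ratio of $r^1$ differs from the corresponding one of $r^{-1}$.

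Fix $c$, and let $\ell_{ij}$ be the densities of $\PP(X_L\given X_s=i,X_t=j,X_S=c)$ with respect to a common measure $\mu$. By Lemma \ref{lem:block},
\begin{equation*}
X_L\Indep X_R\given X_{S\cup\{s,t\}}\qquad\text{and}\qquad X_s\Indep X_t\given X_{L\cup R\cup S}.
\end{equation*}
By the first statement, $r^z_{ij}\ell_{ij}(x_L)$ is the joint density at $(i,j,x^z,c,x_L)$. By the second, for $\mu$-almost every $x_L$ these two matrices have rank at most one:
\begin{equation*}
r^z_{ij}r^z_{i'j'}\,\ell_{ij}\ell_{i'j'}=r^z_{ij'}r^z_{i'j}\,\ell_{ij'}\ell_{i'j}\qquad(z=\pm1,\ i\ne i',\ j\ne j').
\end{equation*}
Since the odds ratios differ, the two equations force $\ell_{ij}\ell_{i'j'}=\ell_{ij'}\ell_{i'j}=0$. Hence the matrix with entries $\PP(X_s=i,X_t=j,X_S=c)\,\ell_{ij}(x_L)$ also has rank at most one. This holds for every $c$, so
\begin{equation*}
X_s\Indep_\PP X_t\given X_{L\cup S}.
\end{equation*}
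One of $s,t$ lies in $\tau$, because they are not adjacent in $H$. The moral graph in (C1) therefore contains $H$, and the path from $s$ to $t$ through $B$ avoids $L\cup S$. Thus $s\not\perp_G t\given L\cup S$, and $\PP$ is unfaithful.
\end{proof}

\section{Nonparametric density models}\label{sec:density}
The bijections of Lemma \ref{lem:hotel} ignore the geometry of the sample space. For real variables, the perturbation can be made to respect regularity of the density. Let $\Xcal_V=\RR^V$ with the Euclidean distance. Fix $\kappa>0$ and a non-zero concave function $\omega:[0,\infty)\to[0,\infty)$ with $\lim_{r\downarrow0}\omega(r)=\omega(0)=0$. Let $\Peqb$ be the set of distributions with a Lebesgue density $p\le\kappa$ such that $|p(x)-p(x')|\le\omega(|x-x'|)$ for all $x,x'$.

The weak and total variation topologies agree on $\Peqb$ (\citealp{boos}; \citealp[Section 5]{bfm}). \citet{bfm} use this to prove typicality in the weak topology for DAGs with regular conditional densities. Here the regularity is imposed on the joint density.

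\begin{theorem}\label{thm:weak}
For every mixed graph $G$, the set $F_G\cap\Peqb$ is open and dense in $M_G\cap\Peqb$, in the weak topology and in total variation.
\end{theorem}
\begin{proof}
It suffices to prove density in total variation. Let $\PP\in M_G\cap\Peqb$ have density $p$, put $h=\sup p$, and let $0<\varepsilon<1/2$. Take $\QQ$ from Lemma \ref{lem:seed}. Its largest mass is $q=\QQ(Y_V=0)$, and $q<1$ because $\QQ$ is faithful. Since $\inf p=0$, we have $\sup\omega\ge h$, so there is an $r_0>0$ with $\omega(r_0)\ge qh$. Choose $L$ so large that
\begin{equation}\label{eq:L}
\PP([-L,L]^V)\ge1-\varepsilon\qquad\text{and}\qquad\frac{qh|V|}{L}\le(1-q)\frac{\omega(r_0)}{r_0}.
\end{equation}

Let $\rho$ equal $1$ on $[-1,1]$, vanish outside $[-2,2]$, and be linear in between. The functions $\rho_j(x)=\rho(x/L-3j)$, for $j\in\ZZ$, are $1/L$-Lipschitz and sum to one. For each $v$, choose shifts $t_v(j,y)$ for $(j,y)\in\ZZ\times\Ycal_v$, with $t_v(0,0)=0$, such that the intervals $\operatorname{supp}\rho_j+t_v(j,y)$ are at mutual distance greater than $r_0$.

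Draw $X_V\sim\PP$ and $Y_V\sim\QQ$ independently. Given these, draw independent integers $J_v$, where $J_v=j$ with probability $\rho_j(X_v)$. Let $\PP'$ be the law of
\begin{equation*}
X'_v:=X_v+t_v(J_v,Y_v),\qquad v\in V.
\end{equation*}
We have $X'_V=X_V$ whenever $Y_V=0$ and $X_V\in[-L,L]^V$, so $d_{TV}(\PP',\PP)\le2\varepsilon$.

The variables $X'_v$ and $(X_v,Y_v,J_v)$ determine each other, and $\PP\boxtimes\QQ$ is faithful by Lemma \ref{lem:product}. Given $(X_C,Y_C)$, the vector $J_C$ is independent of all other variables, so conditioning on it changes nothing. Thus adding the $J_v$ preserves every conditional dependence. It also preserves conditional independence for disjoint $A,B,C$, because $J_A$ and $J_B$ are independent randomisations of $X_A$ and $X_B$. Hence $\PP'\in F_G$.

Write $\rho_{\mathbf j}(x)=\prod_v\rho_{j_v}(x_v)$ and $t(\mathbf j,y)=(t_v(j_v,y_v))_{v\in V}$. The density of $\PP'$ is
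\begin{equation*}
p'(x)=\sum_{\mathbf j\in\ZZ^V}\sum_{y\in\Ycal_V}\QQ(y)\,(\rho_{\mathbf j}\,p)\big(x-t(\mathbf j,y)\big).
\end{equation*}
The supports of its terms are at mutual distance greater than $r_0$, so $p'\le qh\le\kappa$. Let $r=|x-x'|$. If $r\ge r_0$, then $|p'(x)-p'(x')|\le qh\le\omega(r)$, since $\omega$ is non-decreasing. If $r<r_0$, at most one term is non-zero at $x$ or $x'$. Then \eqref{eq:L} and the concavity of $\omega$ give
\begin{equation*}
|p'(x)-p'(x')|\le q\Big(\omega(r)+\frac{h|V|r}{L}\Big)\le q\,\omega(r)+(1-q)\frac{r\,\omega(r_0)}{r_0}\le\omega(r).
\end{equation*}
So $\PP'\in\Peqb$, with the same $\kappa$ and $\omega$.
\end{proof}

\begin{remark}
With any $r_0>0$, the construction of $\PP'$ applies to every Markov distribution with a Lebesgue density. With a smooth partition of unity it preserves smoothness. So faithfulness is also open and dense, in total variation, among the Markov distributions with a density, and among those with a $C^\infty$ density.
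\end{remark}

\section{Discussion}\label{sec:discussion}
Beyond DAGs, the typicality of faithfulness depends on the graph and the sample spaces together. The results are as follows.
\begin{itemize}
\item For arbitrary mixed graphs:
\begin{itemize}
\item faithfulness is typical if the core is infinite-valued (Theorem \ref{thm:main});
\item if all variables are infinite-valued, typical compact families are faithful throughout (Corollary \ref{cor:families});
\item for bounded equicontinuous Lebesgue densities, faithfulness is typical in the weak topology (Theorem \ref{thm:weak}).
\end{itemize}
\item With finite-valued variables in the core:
\begin{itemize}
\item typicality can fail for ancestral graphs (Example \ref{ex:ancestral});
\item for undirected graphs it is decided by the minimal separators (Corollary \ref{cor:ug});
\item for chain graphs with only finite-valued variables it holds exactly for those equivalent to a DAG (Corollary \ref{cor:finite}).
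\end{itemize}
\end{itemize}

Corollary \ref{cor:finite} is consistent with Theorem \ref{thm:pena}. The open sets that we construct consist of distributions with zeros, and no small perturbation within the Markov model can remove all of these zeros. For chain graphs that are not equivalent to a DAG, some restriction such as Pe\~na's to positive distributions is therefore essential.

\subsection{Implications for constraint-based structure learning}
On $\Peqb$, conditional independence is closed in the weak topology. As \citet[Section 7.1]{bfm} observe, it is then consistently testable by a theorem of \citet{genin}. Consider a constraint-based algorithm that is correct for a class of mixed graphs when it is given a separation oracle. With such tests it is consistent at every faithful distribution in $\Peqb$. By Theorem \ref{thm:weak}, these form an open and dense subset of $M_G\cap\Peqb$ for each graph $G$ in the class. This covers algorithms for chain graphs and for ancestral graphs with selection bias. It does not require the data to come from a larger Bayesian network.

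\subsection{Concluding remarks}
Two classification problems remain. Theorem \ref{thm:chain} leaves a gap when some non-complete minimal separator of $H_\tau$ has infinite vertices, but only in $\pa(\tau)$. For ancestral graphs with finite vertices in the core, we have a counterexample but no characterisation. It would also be useful to have a combinatorial description of the non-graphical independence models that satisfy the point-mass condition of Theorem \ref{thm:criterion}.

\end{document}
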